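# DOES ONE RESIDUAL SUFFICE TO LINK ADVERSARIAL AND KNOWLEDGE TRANSFERABILITY?

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of *Does Adversarial Transferability Indicate Knowledge Transferability?* bounds the gradient difference between a target model and an affine transform of a source model. The bound depends on two measures of how well attacks transfer between the models. We give a short, self-contained proof of both its general form and its Lipschitz form, with the same affine map and no added hypothesis. The proof follows a single scalar residual. Its mean square is read off from the definitions, and a computation in one plane shows that it controls the gradient difference. The argument removes one term from the bound and avoids an invalid step in the original proof. An optional refinement lowers the constant from 5 to 2, which is optimal for the general form.

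## 1 Introduction

Two models can resemble each other in different senses. A perturbation designed against one may also disturb the other, which is *adversarial transferability*. One model may also solve the other's task once a linear layer is added, which is *knowledge transferability*. Anonymous (n.d.), called *the original paper* below, shows that the first property implies the second in a quantitative sense.

Its central result is its Theorem 2, which treats arbitrary output dimensions. The proof splits a test direction along the source attack, and then splits the remainder along the target attack. The three resulting errors are estimated separately, one of them through a further decomposition. The factor $1-\tau_1\tau_2$ in the theorem emerges only when these estimates are recombined.

We begin instead with a quantity whose mean square already carries that factor. This paper contributes the following.

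- We prove the theorem in *three short steps*, using only the spectral theorem and elementary inequalities for vectors (Appendix D).
- We obtain the *general form*, which has no Lipschitz assumption and whose original derivation has a gap (Section 4).
- We determine the *optimal constant* in the general form. The main proof does not depend on this refinement.

## 2 Related work

**Adversarial and knowledge transferability.** The setting, the two metrics and the affine map come from the original paper, which takes its attack from Miyato et al. (2018). Theorems 1–3 and Proposition 1 below are its results, under the same numbers and with the improvements indicated. Demontis et al. (2019) had earlier related attack transfer to gradient alignment. Liang et al. (2021, Theorem 3.1) study the same question with different metrics, giving an exact formula for a trace-type gradient distance that involves all singular directions. We know of no earlier proof of the spectral-norm bound other than the original one.

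**Low-rank approximation.** The closest matrix result is the reverse Eckart–Young theorem of Gu (2015, Theorem 3.4). It controls the spectral error and the singular values of a low-rank approximation by its excess Frobenius error. Our residual is this excess for a particular rank-one approximation of the target Jacobian, and Steps 2 and 3 of Appendix D contain a direct proof of the rank-one case of Gu's theorem. Inequality (10) is the two-vector case of the maximum principle of Fan (1949). Neither result is new, and we prove what we need of each. Our contribution is to see that this one residual carries the whole transferability bound.

## 3 Adversarial Transferability vs. Knowledge Transferability

Subsection 3.1 recalls the metrics. Subsection 3.2 introduces the residual and states the theorems, and subsection 3.3 discusses the constant. All proofs are in the appendix.

**Notations.** The symbol $\|\cdot\|$ means the Euclidean norm of a vector or the spectral norm of a matrix. Expectations are over $x\sim\mathcal D$, and we usually omit the argument $x$. For vector functions, $\langle p,q\rangle_{\mathcal D}=\mathbb E\langle p,q\rangle$ and $\|p\|_{\mathcal D}^2=\mathbb E\|p\|^2$. For matrix functions, $\|M\|_{\mathcal D,2}^2=\mathbb E\|M\|^2$ (see Appendix A).

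**Setting.** The source model $f_S:\mathbb R^n\to\mathbb R^m$ and the target model $f_T:\mathbb R^n\to\mathbb R^d$ are differentiable. Their Jacobians and the associated norms are
$$S=\nabla f_S(x)^\top\in\mathbb R^{m\times n},\qquad T=\nabla f_T(x)^\top\in\mathbb R^{d\times n},\qquad s=\|S\|,\qquad t=\|T\|.$$
As is implicit in the original statement, $0<\mathbb E s^2<\infty$ and $\mathbb E t^2<\infty$. Put $\rho=(\mathbb E t^2/\mathbb E s^2)^{1/2}$. We may assume $n\ge2$, by appending an unused input coordinate if necessary.

**Knowledge transferability.** For an affine map $g(z)=Az+c$, the Jacobian of $f_T-g\circ f_S$ is $T-AS$. Hence
$$\|\nabla f_T-\nabla(g\circ f_S)\|_{\mathcal D,2}^2=\mathbb E\|T-AS\|^2 .$$

**Problem 1.** *Bound this gradient difference in terms of adversarial transferability, for a matrix $A$ computed from the attacks.*

### 3.1 Adversarial Transferability

**Definition 1** (Attack Directions). *The source and target attack directions are measurably chosen unit vectors $v=v(x)$ and $w=w(x)$ with $\|Sv\|=s$ and $\|Tw\|=t$.*

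The linearized attacks of size $\epsilon$ are $\epsilon v$ and $\epsilon w$. To first order, the source attack moves the two outputs by $\epsilon Sv$ and $\epsilon Tv$. The factor $\epsilon$ cancels in both metrics, so we leave it out.

**Definition 2** (Angle). *Let $\tau_1(x)=\langle v,w\rangle^2$ and $\tau_1=\mathbb E\,\tau_1(x)$.*

**Definition 3** (Deviation). *Let $C=\mathbb E[(Tv)(Sv)^\top]$, $\Sigma=\mathbb E[(Sv)(Sv)^\top]$ and $B=C\Sigma^\dagger$, where $\dagger$ is the Moore–Penrose inverse. Let $A=\psi B$, where $\psi$ is the largest number in $[0,1]$ for which $\|A\|\le\|Tv\|_{\mathcal D}/\|Sv\|_{\mathcal D}$. With $b=ASv$, let*
$$\tau_2=\frac{\langle 2Tv-b,\;b\rangle_{\mathcal D}}{\|Tv\|_{\mathcal D}^2}. \tag{1}$$

If the denominator vanishes, then $A=0$ and we put $\tau_2=0$. From now on $g(z)=Az+c$ uses this matrix $A$. Since $\|Tv\|\le t$ and $\|Sv\|=s$, the definition gives
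$$\|A\|\le\rho,\qquad \|b\|\le\rho s. \tag{2}$$

**Proposition 1.** *The numbers $\tau_1(x)$, $\tau_1$ and $\tau_2$ lie between 0 and 1.*

### 3.2 One Residual Controls Knowledge Transferability

Define the *residual* $r=r(x)\ge0$ by
$$r^2=\|Tv-b\|^2+\big(t^2-\|Tv\|^2\big)=t^2-2\langle Tv,b\rangle+\|b\|^2. \tag{3}$$
The first summand is the error made in predicting the target's response to the source attack. The second measures how much weaker that attack is on the target than the target's own attack. Comparing (3) with (1) gives
$$\mathbb E r^2=\mathbb E t^2-\tau_2\,\mathbb E\|Tv\|^2. \tag{4}$$

For scalar outputs, $r$ is exactly $\|T-AS\|$, which yields the first theorem.

**Theorem 1.** *If $m=d=1$, then $\mathbb E\|T-AS\|^2=\mathbb E[(1-\tau_1(x)\tau_2)\,t^2]$. This is at most $(1-\tau_1\tau_2)L^2$ when $t\le L$ on $\operatorname{supp}(\mathcal D)$.*

For vector outputs, the attacks miss the lower singular values, so one more parameter is needed.

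**Definition 4** (Singular Value Ratio). *Let $\lambda_S(x)=\sigma_2(S)/s$ and $\lambda_T(x)=\sigma_2(T)/t$, where $\sigma_2$ is the second largest singular value. The ratio is 0 for a matrix of rank at most one. Let $\lambda_S$ and $\lambda_T$ be the suprema over $\operatorname{supp}(\mathcal D)$.*

**Theorem 2.** *For all output dimensions $m$ and $d$,*
$$\|\nabla f_T-\nabla(g\circ f_S)\|_{\mathcal D,2}^2\le5\,\mathbb E\Big[(1-\tau_1(x)\tau_2)\,t^2+\big(\lambda_T(x)+\lambda_S(x)\big)^2\rho^2s^2\Big]. \tag{5}$$
*If $t\le L$ on $\operatorname{supp}(\mathcal D)$, then*
$$\|\nabla f_T-\nabla(g\circ f_S)\|_{\mathcal D,2}^2\le5L^2\Big(1-\tau_1\tau_2+(\lambda_T+\lambda_S)^2\Big). \tag{6}$$

The original general form, stated in Appendix D of that paper, is (5) with the additional term $(1-\tau_1(x))(1-\tau_2)\lambda_T(x)^2t^2$ inside the expectation. The original Lipschitz form is (6) with the additional term $(1-\tau_1)(1-\tau_2)\lambda_T^2$ inside the parentheses. Both terms are nonnegative, so Theorem 2 implies both original statements.

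The proof combines (4) with the pointwise estimate
$$\|T-AS\|\le2r+(\lambda_T(x)+\lambda_S(x))\rho s.$$

For completeness, we also include the passage from gradients to the loss against a labeling function $y$.

**Definition 5** (Smoothness). *A function is $\beta$-smooth if its Jacobian is $\beta$-Lipschitz in the spectral norm.*

**Theorem 3.** *Suppose that $\operatorname{supp}(\mathcal D)$ lies in the unit ball, that $f_S$ and $f_T$ are $\beta$-smooth, and that $c$ is chosen so that $g(f_S(0))=f_T(0)$. Then*
$$\|g\circ f_S-y\|_{\mathcal D}\le\|f_T-y\|_{\mathcal D}+\|T-AS\|_{\mathcal D,2}+\tfrac12(1+\rho)\beta .$$

The original statement is the square of this inequality, without the factor $\frac12$.

### 3.3 The Optimal Constant

**Proposition 2.** *Inequalities (5) and (6) hold with 2 in place of 5. No constant below 2 is valid in (5), even if $g$ may be any affine map and the original additional term is restored.*

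We make no optimality claim for (6).

## 4 Comparison with the Original Proof

**What is kept.** Like the original proof, ours separates the source attack $v$ from its orthogonal complement, and bounds $AS$ on that complement using $\sigma_2(S)$ and (2). The inequality $\|Tv\|^2\ge\tau_1(x)t^2$ also occurs in the original paper, in its analysis of the cross adversarial loss.

**What is removed.** Our pointwise estimate involves neither $\tau_1$ nor $\tau_2$. There is therefore no second splitting of the test direction, no sine estimate, no expansion of a three-term square and no recombination of the metrics. Each metric enters once, in the single line (8).

**What is repaired.** The original proof correctly bounds its third error term by
$$X_3\le\lambda_T(x)\,t+\lambda_S(x)\,s\|A\|.$$
Its equation (14), however, substitutes $(\lambda_T(x)+\lambda_S(x))\,s\|A\|$, which need not bound $X_3$. For example, take the constant Jacobians $T=\operatorname{diag}(1,\frac12,\frac12)$ and $S=e_2^\top$, so that $A=\frac12e_2$. In the test direction $e_3$ we have $X_3=\frac12$, while the substituted quantity is $\frac14$.

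The Lipschitz form survives if one keeps the correct estimate. The general form also needs a comparison between $t$ and $s$. The residual supplies one, namely $t\le r+\rho s$.

## 5 Conclusion

A single residual links adversarial transferability to the gradient difference. For scalar outputs it equals that difference, and for vector outputs it bounds the difference up to the singular value ratios. This gives a short proof of the full theorem, with one term fewer in the bound.

## References

Anonymous. Does adversarial transferability indicate knowledge transferability? Manuscript under double-blind review, n.d.

Ambra Demontis, Marco Melis, Maura Pintor, Matthew Jagielski, Battista Biggio, Alina Oprea, Cristina Nita-Rotaru, and Fabio Roli. Why do adversarial attacks transfer? Explaining transferability of evasion and poisoning attacks. In *28th USENIX Security Symposium*, pp. 321–338, 2019.

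Ky Fan. On a theorem of Weyl concerning eigenvalues of linear transformations I. *Proceedings of the National Academy of Sciences*, 35(11):652–655, 1949.

Ming Gu. Subspace iteration randomization and singular value problems. *SIAM Journal on Scientific Computing*, 37(3):A1139–A1173, 2015. arXiv:1408.2208.

Kaizhao Liang, Jacky Y. Zhang, Boxin Wang, Zhuolin Yang, Oluwasanmi Koyejo, and Bo Li. Uncovering the connections between adversarial transferability and knowledge transferability. In *International Conference on Machine Learning*, PMLR 139, pp. 6577–6587, 2021. arXiv:2006.14512.

Takeru Miyato, Shin-ichi Maeda, Masanori Koyama, and Shin Ishii. Virtual adversarial training: a regularization method for supervised and semi-supervised learning. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 41(8):1979–1993, 2018.

## A Discussion about the Matrix Norm

The original Theorem 2 prints the subscript $\mathcal D$ on its left side. Its proof uses $\|\cdot\|_{\mathcal D,2}$, the only norm that paper defines for matrix functions, and we do the same.

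A Frobenius reading would be false. For $T=\operatorname{diag}(1,\frac12,\dots,\frac12)$ and $S=e_1^\top$, the stated bound is $\frac54$, but every affine map has squared Frobenius error at least $(n-1)/4$.

## B Proof of Proposition 1

*Proof.* The claims about $\tau_1(x)$ and $\tau_1$ follow from Cauchy–Schwarz. For $\tau_2$ we may assume $\|Tv\|_{\mathcal D}>0$. By (1),
$$(1-\tau_2)\|Tv\|_{\mathcal D}^2=\|Tv-b\|_{\mathcal D}^2\ge0.$$
Since $\Sigma^\dagger\Sigma\Sigma^\dagger=\Sigma^\dagger$, both $\langle Tv,BSv\rangle_{\mathcal D}$ and $\|BSv\|_{\mathcal D}^2$ equal $\operatorname{tr}(C\Sigma^\dagger C^\top)$. The numerator in (1) is therefore $\psi(2-\psi)\|BSv\|_{\mathcal D}^2\ge0$. □

## C Proof of Theorem 1

*Proof.* Here $T=\pm tw^\top$ and $S=\pm sv^\top$, so $AS=bv^\top$. Thus $\|T-AS\|^2=r^2$ and $\|Tv\|^2=\tau_1(x)t^2$, and (4) is the claimed identity. The Lipschitz bound follows because $1-\tau_1(x)\tau_2\ge0$. □

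## D Proof of Theorem 2

*Proof.* Put $\sigma=\sigma_2(T)=\lambda_T(x)t$. Expanding a unit vector $z$ in an orthonormal eigenbasis of $T^\top T$ that contains $w$ gives
$$t^2\langle z,w\rangle^2\le\|Tz\|^2\le\sigma^2+(t^2-\sigma^2)\langle z,w\rangle^2. \tag{7}$$

**Step 1: the mean of the residual.** By (4), the inequality $\tau_2\ge0$, and the lower bound in (7) at $z=v$,
$$\mathbb E r^2\le\mathbb E\big[(1-\tau_1(x)\tau_2)\,t^2\big]. \tag{8}$$

**Step 2: the size of the target Jacobian.** Since $\langle Tv,b\rangle\le t\|b\|$, equation (3) gives $r^2\ge(t-\|b\|)^2$. With (2), this yields
$$t\le r+\|b\|\le r+\rho s. \tag{9}$$

**Step 3: one plane.** Write an arbitrary unit vector as $z=\alpha v+\gamma u$, where $u\perp v$ is a unit vector and $\alpha^2+\gamma^2=1$. Add the upper bounds in (7) for $v$ and $u$. Since $\langle v,w\rangle^2+\langle u,w\rangle^2\le1$, we get
$$\|Tv\|^2+\|Tu\|^2\le t^2+\sigma^2. \tag{10}$$
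Because $u$ is orthogonal to the top singular vector $v$ of $S$, we also have $\|ASu\|\le\rho\,\sigma_2(S)=\lambda_S(x)\rho s$. Therefore
$$\begin{aligned}
\|(T-AS)z\|&=\|\alpha(Tv-b)+\gamma Tu-\gamma ASu\|\\
&\le\sqrt{\|Tv-b\|^2+\|Tu\|^2}+\lambda_S(x)\rho s&&\text{(triangle inequality, Cauchy–Schwarz)}\\
&\le\sqrt{r^2+\sigma^2}+\lambda_S(x)\rho s&&\text{(by (3) and (10))}\\
&\le r+\lambda_T(x)t+\lambda_S(x)\rho s\\
&\le2r+\big(\lambda_T(x)+\lambda_S(x)\big)\rho s&&\text{(by (9) and }\lambda_T(x)\le1).
\end{aligned}$$

Maximize over $z$, square using $(2p+q)^2\le5(p^2+q^2)$, and take expectations. By (8), the result is (5). If $t\le L$, then (6) follows from $1-\tau_1(x)\tau_2\ge0$ and $\mathbb E[\rho^2s^2]=\mathbb E t^2\le L^2$. □

## E Proof of Theorem 3

*Proof.* The function $h=f_T-g\circ f_S$ vanishes at $0$. By (2), its Jacobian $M=T-AS$ is $(1+\rho)\beta$-Lipschitz. For $\|x\|\le1$,
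$$\|h(x)\|=\Big\|\int_0^1M(\theta x)x\,d\theta\Big\|\le\int_0^1\big(\|M(x)\|+(1+\rho)\beta(1-\theta)\big)\,d\theta=\|M(x)\|+\tfrac12(1+\rho)\beta .$$
Now apply the triangle inequality in $L^2(\mathcal D)$ to $g\circ f_S-y=(f_T-y)-h$. □

## F Proof of Proposition 2

*Proof.* **Upper bound.** Keep $z,u,\alpha,\gamma$ from Step 3, and put
$$N=T-bv^\top,\qquad \ell=\|b\|,\qquad \lambda=\lambda_T(x),\qquad z'=-\gamma v+\alpha u.$$
Let $\mu$ be the minimum of $\|T\xi\|$ over unit vectors $\xi$ in the plane spanned by $v$ and $u$. This plane contains a unit vector orthogonal to $w$, so (7) and (9) give $\mu\le\lambda t\le\lambda\ell+\lambda r$.

For any linear map, the sum of the squared image norms is the same for all orthonormal bases of the plane. Hence $\|Tv\|^2+\|Tu\|^2\le t^2+\mu^2$, and
$$\|Nz\|^2+\|Nz'\|^2=\|Tv-b\|^2+\|Tu\|^2\le r^2+\mu^2 .$$
The triangle inequality gives $\|Nz'\|\ge(\mu-\ell)_+$. On $[0,\infty)$, the function $\phi(a)=a^2-(a-\ell)_+^2$ has derivative $2\min(a,\ell)\in[0,2\ell]$. Consequently
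$$\|Nz\|^2\le r^2+\phi(\mu)\le r^2+\phi(\lambda\ell)+2\ell\lambda r=(r+\lambda\ell)^2 .$$
Since $(T-AS)z=Nz-\gamma ASu$ and $\ell\le\rho s$, we obtain
$$\|T-AS\|\le r+\big(\lambda_T(x)+\lambda_S(x)\big)\rho s .$$
Finish as in Appendix D, now using $(p+q)^2\le2(p^2+q^2)$.

**Lower bound.** Take $n=m=2$ and $d=1$. Let $\mathcal D$ be supported on two points, and choose smooth models with the following Jacobians there.

| Probability | $S$ | $T$ | $v$ | $\tau_1(x)$ | $\lambda_S(x)$ | $\lambda_T(x)$ |
|---|---|---|---|---|---|---|
| $1-\eta$ | $\operatorname{diag}(1,0)$ | $(1,\ 0)$ | $e_1$ | $1$ | $0$ | $0$ |
| $\eta$ | $\operatorname{diag}(\frac12,1)$ | $(-\frac12,\ 0)$ | $e_2$ | $0$ | $\frac12$ | $0$ |

Then $B=(1,0)$, $\psi=\sqrt{1-\eta}$, $1-\tau_2=(1-\psi)^2$ and $\rho^2=1-\frac34\eta$. The original additional term vanishes, and the expectation in (5) equals
$$(1-\eta)(1-\psi)^2+\tfrac14\eta(1+\rho^2)=\tfrac12\eta+O(\eta^2).$$
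For any affine map, with linear part $(a,a')$, the left side of (5) is at least
$$(1-\eta)(1-a)^2+\tfrac14\eta(1+a)^2\ \ge\ \frac{\eta(1-\eta)}{1-\frac34\eta}=\eta+O(\eta^2),$$
where the inequality comes from minimizing over $a$. Letting $\eta\to0$ shows that the constant must be at least 2. □
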